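\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\bm F}
\newcommand{\E}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tG}{\tilde G}
\newcommand{\tx}{\tilde x}
\newcommand{\tB}{\tilde B}
\newcommand{\bmax}{b_{\max}}
\newcommand{\tbmax}{\tilde b_{\max}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Learning the Exact Equilibrium of a First Price Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomially many value samples suffice to learn the approximate Bayes Nash equilibria of a first price auction (Fu and Lin, 2020). We determine how many are needed to predict the exact equilibrium. For independent values in $[0,1]$ and any number $n\ge2$ of bidders, $(1/\eps)^{\Theta(1/\eps)}$ samples are necessary and sufficient to estimate the equilibrium revenue within $\eps$. The upper bound does not depend on $n$, and also covers welfare, utilities and the distribution of the price. It rests on a sharp rate: the outcome of an $\eps$-equilibrium without overbidding is within $O(\log\log\frac1\eps/\log\frac1\eps)$ of the exact outcome, and can be this far. We then show that the difficulty is typical. For priors with positive Lipschitz densities on overlapping intervals, the revenue can be certified with polynomially many samples if and only if the two highest lower endpoints coincide. Otherwise $\exp(\tilde\Omega(1/\sqrt\eps))$ samples are needed. This is tight for log-concave distributions, such as two shifted uniform distributions.
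\end{abstract}

\section{Introduction}

A seller who runs a non-truthful auction wants to know what it will earn. The standard answer is its revenue at a Bayes Nash equilibrium, which is a function of the distribution of the bidders' values. In practice this distribution is known through data, and the prediction is useful only if data can determine it.

\citet{FL20} studied this issue for the first price auction with $n$ independent bidders. They showed that $\tilde O(n/\eps^2)$ value samples determine the utilities of all monotone strategies within $\eps$.\footnote{A tilde over $O$, $\Omega$ or $\Theta$ hides polylogarithmic factors.} An equilibrium of the empirical auction is therefore an $O(\eps)$-equilibrium of the true one. This guarantee is about incentives, and it does not say whether the revenue or welfare of the learned profile resembles that of the true equilibrium. We ask how many samples are needed to predict these quantities.

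Our main result is that the answer is $(1/\eps)^{\Theta(1/\eps)}$ for every $n\ge2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). By comparison, a nearly revenue-optimal auction can be learned from polynomially many samples \citep{CR14,DHP16}. The upper bound is attained by solving the auction on the empirical product distribution. It assumes only that values are bounded and independent and that nobody bids above her value. It follows from a bound on how far an approximate equilibrium can stray: in the worst case, the outcome of an $\eps$-equilibrium is at distance
\[
\Theta\left(\frac{\log\log(1/\eps)}{\log(1/\eps)}\right)
\]
from the exact outcome, with constants that depend on neither the prior nor $n$.

\paragraph{Lower Bound.}
The obstacle is the chance that a strong bidder is absent. However small this chance is, a weak bidder who would otherwise never win has a reason to shade her bid. The strong bidder then bids a little less, which invites more shading, and the effect spreads to the highest bids. In our two-bidder example, an absence probability below $10^{-13}$ lowers the revenue by more than $3\%$.

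\paragraph{Auctions with Smooth Priors.}
The same effect appears in textbook auctions. Suppose the values have positive Lipschitz densities on overlapping intervals, and one interval starts strictly higher than the others. Making that bidder absent with probability $\gamma$ then changes the revenue by $\tilde\Omega(1/\log^2(1/\gamma))$. A learner who cannot rule out such an absence in advance needs $\exp(\tilde\Omega(1/\sqrt\eps))$ samples to give a valid confidence interval of width $\eps$. If instead the two highest intervals start at the same point, polynomially many samples suffice (Theorem~\ref{thm:dichotomy}).

\paragraph{Our Techniques.}
Exact equilibria are usually analyzed through differential equations, which approximate equilibria do not satisfy. We replace the equations by a comparison lemma (Lemma~\ref{lem:comparison}) whose errors do not grow with $n$. Suppose the highest bids of two approximate equilibria differ by $g$. The lemma shows that the $p$-quantiles of their prices differ by at least about $g$ and at most about $g/p$. In the profile with lower bids, two bidders must then shade by about $g$ at every price level, so the lower tail of the price cannot decay faster than $e^{-O(1/g)}$. This bounds $g$, and integrating $\min\{1,g/p\}$ gives the rate.

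The rate also removes $n$ from the sample complexity. All approximate equilibria of the empirical auction are close to one another, so the samples only need to represent one fixed profile well.

\paragraph{Additional Related Works.}
\citet{FL25} extended the guarantee of \citet{FL20} to correlated equilibria. \citet{CDIZ22} studied the inverse problem of estimating distributions from observed auctions.

Uniqueness of the exact equilibrium was shown by \citet{MR03} and \citet{Lebrun06} under conditions at the lower end of the supports, and by \citet{SWZ20} for discrete priors. It fails if overbidding is allowed \citep{KZ15}. \citet{Lebrun02} proved continuity properties of the equilibrium as a function of the prior, without rates. Uniqueness and continuity of the outcome follow from our bound, but we use them only to define the quantity to be learned. Our subject is the rate and its statistical cost.

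Our proofs adapt three ideas from work on exact equilibria. Ordering solutions by their highest bids is the classical route to uniqueness. Comparing one solution with a translate of another is in the spirit of the geometric argument of \citet{Lebrun06}. Claim~\ref{cl:nodip} is an approximate form of the monotonicity of the bid-to-value mappings in \citet{SWZ20} and \citet{JL22}.

Recent work gives rates for other questions. \citet{TEA26} bound the loss in the welfare guarantee under weakly dependent values, and \citet{SqRoot26} treats approximate correlated equilibria with known values. The order $1/\log^2(1/\gamma)$ in Section~\ref{sec:smooth} is reminiscent of the effect of a small cutoff on the speed of a traveling wave \citep{BD97}.

\section{Preliminaries on Auctions}\label{sec:prelim}

\paragraph{Auctions.}
There are $n\ge2$ bidders with independent values $v_i\in[0,1]$. We identify distributions with their cumulative distribution functions (CDFs). The prior is $\F=\prod_iF_i$, and $F_{-i}(c)=\prod_{j\ne i}F_j(c)$.

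A \emph{profile} $\sigma$ for $\F$ consists of independent random triples $(v_i,b_i,\tau_i)\in[0,1]^3$ with $v_i\sim F_i$. Here $b_i$ is the bid and $\tau_i$ is a priority used in ties. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The bidder with the lexicographically largest $(b_i,\tau_i,U_i)$ wins and pays her bid. This covers mixed strategies with uniform tie breaking, with a fixed order, and with the rule $\tau_i=v_i$ of \citet{MR00}.

Let $G_i$ be the CDF of $b_i$, and put
\[
G(c)=\prod_jG_j(c),\qquad x_i(c)=\prod_{j\ne i}G_j(c),\qquad u_i(v)=\sup_{c}\,(v-c)\,x_i(c).
\]
Thus $G$ is the CDF of the price. Since one can bid slightly above $c$, $u_i(v)$ is the supremum of the utilities available to value $v$, however ties are broken. Objects of a second profile $\tilde\sigma$ carry a tilde.

\paragraph{Equilibria and Outcomes.}
The \emph{regret} of bidder $i$ is $u_i(v_i)-(v_i-b_i)\Pr[i\text{ wins}\mid b_i,\tau_i]$.

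\begin{defn}
Bidder $i$ is \emph{$\eps$-good} if her regret is at most $\eps$ and $b_i\le v_i+\eps$. A profile is an \emph{$\eps$-equilibrium} if, with probability at least $1-\eps$, all bidders are $\eps$-good.
\end{defn}

Every $\eps$-Bayes Nash equilibrium in the usual interim sense, without overbidding, is an $\eps$-equilibrium. The $0$-equilibria are the exact equilibria without overbidding.

The \emph{outcome} of a profile consists of $G$ and the expected utilities $w_i=\E[(v_i-b_i)\mathbf 1\{i\text{ wins}\}]$. We compare outcomes by
\[
\dist(\sigma,\tilde\sigma)=\int_0^1|G(c)-\tG(c)|\dd c+\sum_i|w_i-\tilde w_i|.
\]
The revenue $\Rev(G)$ is the mean of $G$, and the welfare is $\Rev(G)+\sum_iw_i$. Each differs between two profiles by at most their distance.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item Suppose each $F_i$ can be coupled with $F_i'$ so that, with probability at least $1-\alpha$, $|v_i-v_i'|\le\alpha$ for all $i$. Then every $\eps$-equilibrium for $\F$ is within distance $2\alpha$ of an $(\eps+\alpha)$-equilibrium for $\F'$ with the same bids.
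\item For every $\eps>0$, every prior has an $\eps$-equilibrium with atomless bids.
\end{enumerate}
\end{prop}
\noindent See Appendix~\ref{app:prelim} for the proof.

\section{Sample Complexity of Equilibrium Prediction}\label{sec:main}

In this section all hidden constants are absolute, and $\eps>0$ is smaller than a suitable absolute constant.

\begin{thm}\label{thm:rate}
Any two $\eps$-equilibria for the same prior are at distance $O\big(\log\log\frac1\eps\big/\log\frac1\eps\big)$.
\end{thm}

By Theorem~\ref{thm:rate} and Proposition~\ref{prop:basic}, the outcomes of $\eps$-equilibria converge as $\eps\to0$. We call the limit the \emph{equilibrium outcome} of $\F$, and write $\Rev(\F)$ for its revenue. Every exact equilibrium without overbidding has this outcome, under any of the tie-breaking rules above.

\subsection{Upper Bound on Sample Complexity}

Given $m$ independent value vectors drawn from $\F$, let $\hat F_i$ be uniform on the $m$ values of bidder $i$, and let $\hat\F=\prod_i\hat F_i$.

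\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. For any $n$, $\F$, $\delta\in(0,1)$ and $m\ge(1/\eps)^{C/\eps}\log(2/\delta)$, with probability at least $1-\delta$, the equilibrium outcomes of $\hat\F$ and $\F$ differ by at most $\eps$ in revenue, in welfare, in each bidder's expected utility, and in the $L^1$ distance between the price CDFs.
\end{thm}

\subsubsection{Regular Profiles}

We first remove ties, overbidding and non-monotonicity. For $q\in(0,1]$, let $V_i(q)=\min\{v:F_i(v)\ge q\}$ and $B_i(q)=\min\{b:G_i(b)\ge q\}$. Let $B$ be the quantile function of $G$, defined in the same way. A bid $b$ is \emph{$\eta$-optimal} for value $v$ of bidder $i$ if $(v-b)x_i(b)\ge u_i(v)-\eta$.

\begin{defn}
Continuous CDFs $G_1,\dots,G_n$ on $[0,2]$ form an \emph{$\eta$-regular profile} for a prior on $[0,2]^n$ if, for all $i$ and $q\in(0,1]$, the bid $B_i(q)$ is at most $V_i(q)$ and is $\eta$-optimal for $V_i(q)$. Its \emph{top bid} is $\bmax=B(1)$.
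\end{defn}

For a set $S$ of bidders, write $G_S=\prod_{i\in S}G_i$, and similarly for other CDFs.

\begin{lemma}\label{lem:regular}
Let $\sigma,\tilde\sigma$ be $\eps$-equilibria for $\F$. There are a prior $\F^\circ$ and two $22\eps$-regular profiles $(G_i^\circ)$, $(\tG_i^\circ)$ for $\F^\circ$ such that, for all $S$ and $c$,
\[
|F_S^\circ(c+2\eps)-F_S(c)|\le3\eps,\qquad G_S(c-\eps)-3\eps\le G_S^\circ(c)\le G_S(c+\eps)+3\eps,
\]
and likewise for $\tG^\circ_S$. The support of $F_i^\circ$ lies in the support of $F_i$ shifted up by $2\eps$.
\end{lemma}

We call these the \emph{regularizations} of $\sigma$ and $\tilde\sigma$, and drop the superscript when only regular profiles are involved. For $\eta$-regular profiles we always take $\eta$ small and put
\[
\theta=\eta^{1/100},\qquad c_0=B(\theta).
\]
Thus $G(c_0)=\theta$, and $G(c)\ge\theta$ exactly when $c\ge c_0$.

\begin{lemma}\label{lem:local}
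Every $\eta$-regular profile has the following properties.
\begin{enumerate}
\item[(i)] $x_i(\bmax-2\theta)\le1-\theta/6$ for all $i$.
\item[(ii)] If $c'\ge c\ge c_0$ and $v\le V_i(G_i(c))$, then $(v-c')x_i(c')\le(v-c)x_i(c)+\theta^8$.
\item[(iii)] If $c\ge c_0$, $t\ge\theta$, and two bidders $j$ have $V_j(G_j(c))\ge c+t$, then $G(c+t/2)\le9G(c)$.
\end{enumerate}
\end{lemma}

The point of (ii) is that it holds even when bidder $i$ never bids near $c$. Both lemmas are proved in Appendix~\ref{app:main}.

\subsubsection{A Comparison Lemma and the Proof of Theorem~\ref{thm:rate}}

\begin{lemma}\label{lem:comparison}
Let $(G_i)$ and $(\tG_i)$ be $\eta$-regular for the same prior. Let $a\ge0$, $t\in[\theta,2]$, and
\[
T(b)=b+t-\frac a{G(b)}\qquad(b\ge c_0).
\]
If $T(\bmax)\le\tbmax-3\theta$, then $x_i(b)\ge\tx_i(T(b))$ for all $i$ and $b\ge c_0$, with strict inequality for $b\le\bmax$.
\end{lemma}

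\begin{proof}
The map $T$ is continuous, strictly increasing and unbounded above. Put $Q_j=\tG_j\circ T$, $Q=\prod_jQ_j$, $y_j=\tx_j\circ T$, and $\kappa(b)=\frac\theta{20}(1+Q(b))$. It suffices to show
\begin{equation}\label{eq:slack}
x_j(b)>(1+\kappa(b))\,y_j(b)\qquad\text{for all $j$ and }b\in[c_0,\bmax+\theta].
\end{equation}
On $[\bmax,\bmax+\theta]$ this holds because $x_j=1$, $\kappa\le\theta/10$, and $y_j\le1-\theta/6$ by Lemma~\ref{lem:local}(i).

Suppose \eqref{eq:slack} fails, and let $c<\bmax$ be the largest point where it does. At $c$ there is equality for some bidder $i$ and weak inequality for all. Let $\rho_j=Q_j(c)/G_j(c)$. Then
\begin{equation}\label{eq:ratios}
\prod_{k\ne i}\rho_k=\frac1{1+\kappa(c)},\qquad (1+\kappa(c))\frac{y_j(c)}{x_j(c)}=\frac{\rho_i}{\rho_j}\le1\quad(j\ne i).
\end{equation}
Hence $\rho_i$ is the smallest ratio, and $i$ belongs to $J=\{j:\rho_j<1\}$.

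Fix $j\in J$. Let $q=G_j(c)$, $v=V_j(q)$ and $z_j=T^{-1}(\tB_j(q))$, so that $z_j>c$ and $Q_j(z_j)=G_j(c)$. Define the decreasing function
\[
\mu(b)=v-b+a/G(b)=v-T(b)+t.
\]
Since $0\le\tB_j(q)\le v$, we have $\theta\le\mu(z_j)\le4$. Let $z=z_j$ if $z_j\le\bmax+\theta$, and $z=\bmax$ otherwise. We claim that
\[
\mu(c)x_j(c)+\theta^8\ \ge\ \mu(z)x_j(z)\ \ge\ (1+\kappa(z_j))\,\mu(z_j)y_j(z_j)\ \ge\ (1+\kappa(z_j))\big(\mu(c)y_j(c)-\eta\big).
\]
The first inequality is Lemma~\ref{lem:local}(ii), because the extra term $ax_j/G=a/G_j$ is non-increasing. The second is \eqref{eq:slack} when $z=z_j$. When $z=\bmax$, it follows from $x_j(z)=1$ and $\mu(z)\ge\mu(z_j)+\theta\ge(1+\theta/4)\mu(z_j)$. The third holds because $\tB_j(q)$ is $\eta$-optimal for $v$ in the second profile, and the extra term $ty_j$ is non-decreasing. Dividing by $\mu(c)x_j(c)\ge\theta^2$ gives
\begin{equation}\label{eq:step}
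\Big(1+\frac\theta{40}\big(Q(z_j)-Q(c)\big)\Big)\cdot(1+\kappa(c))\frac{y_j(c)}{x_j(c)}\le1+3\theta^6\qquad(j\in J).
\end{equation}

We apply \eqref{eq:step} twice. For $j=i$,
\[
Q(z_i)-Q(c)\ge y_i(c)\big(G_i(c)-Q_i(c)\big)=\frac{G(c)(1-\rho_i)}{1+\kappa(c)}\ge\frac{\theta(1-\rho_i)}2,
\]
so $\rho_i\ge1-240\theta^4$.

Next take $j\in J$ with the largest $z_j$. Then $Q_k(z_j)\ge G_k(c)$ for every $k$, whether or not $k\in J$. So $Q(z_j)\ge G(c)$, while $Q(c)\le G(c)/(1+\kappa(c))$. Thus $Q(z_j)-Q(c)\ge\theta^2/40$. By \eqref{eq:ratios}, $(1+\kappa(c))y_j(c)/x_j(c)\ge\rho_i$. Now \eqref{eq:step} gives
\[
(1+\theta^3/1600)(1-240\theta^4)\le1+3\theta^6,
\]
which is false for small $\theta$.
\end{proof}

The \emph{gap} between two regular profiles is $g=|\bmax-\tbmax|$.

\begin{corollary}\label{cor:gap}
Consider two $\eta$-regular profiles for the same prior, with gap $g$.
\begin{enumerate}
\item[(a)] Suppose $\tbmax\ge\bmax+4\theta$, and let $t=g-3\theta$. If $c\ge c_0$ or $\tG(c+t)>\theta$, then $G(c)\ge\tG(c+t)$ and $x_i(c)\ge\tx_i(c+t)$ for all $i$.
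\item[(b)] Let $a=g+4\theta$. If $\tG(c)>0$, then $G(c+a/\tG(c))\ge\tG(c)$ and $x_i(c+a/\tG(c))\ge\tx_i(c)$ for all $i$.
\item[(c)] $g=O(1/\log(1/\eta))$.
\item[(d)] $g\le|\Rev(G)-\Rev(\tG)|+7\theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\prod_ix_i=G^{n-1}$, inequalities that hold for all $x_i$ pass to $G$.

(a) For $c\ge c_0$, use Lemma~\ref{lem:comparison} with $a=0$. In particular $\tG(c_0+t)\le\theta$, so $\tG(c+t)>\theta$ implies $c\ge c_0$.

(b) Use Lemma~\ref{lem:comparison} with $t=\theta$. As $T(c_0)\le2+\theta-4<0$, there is $b\ge c_0$ with $T(b)=c$. Then $x_i(b)\ge\tx_i(c)$ for all $i$. Hence $G(b)\ge\tG(c)$, and so $b\le c+a/\tG(c)$.

For the last two parts we may assume the hypothesis of (a).

(c) Let $c\in[c_0,\bmax]$. The strict inequality in Lemma~\ref{lem:comparison} and the absence of overbidding give $x_i(c)>F_{-i}(c+t)$ for every $i$. So at least two bidders $j$ have $G_j(c)>F_j(c+t)$, that is, $V_j(G_j(c))>c+t$. Applying Lemma~\ref{lem:local}(iii) repeatedly from $c_0$ gives $1\le\theta\cdot9^{\lceil4/t\rceil}$. Hence $t=O(1/\log(1/\theta))$.

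(d) By (a), $B(p)\le\tB(p)-t$ for all $p>\theta$. Integrating over $p$ gives $\Rev(\tG)-\Rev(G)\ge(1-\theta)t-2\theta\ge g-7\theta$.
\end{proof}

By part (b), the $p$-quantile of the price moves by at most $a/p$, and a bidder can reproduce her chance of winning at that quantile by paying $a/p$ more. Integrating over $p$ gives the next lemma, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:transfer}
If the regularizations of two $\eps$-equilibria $\sigma,\tilde\sigma$ have gap $g$, and $a=g+4\theta$, then $\dist(\sigma,\tilde\sigma)=O(a\log(1/a))$.
\end{lemma}

Theorem~\ref{thm:rate} follows from Lemma~\ref{lem:transfer} and Corollary~\ref{cor:gap}(c).

\subsubsection{Sampling and the Proof of Theorem~\ref{thm:upper}}

Let $\alpha=(1/\eps)^{-C'/\eps}$, where $C'$ is large enough that, by Theorem~\ref{thm:rate}, any two $9\alpha$-equilibria for a common prior are within $\eps/2$. We show that with $O(\alpha^{-3}\log(2/\delta))$ samples, $\hat\F$ has one $9\alpha$-equilibrium for which the quantities in the theorem are within $4\alpha$ of their equilibrium values under $\F$. This suffices.

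Fix an $\eps_0$-equilibrium $\sigma$ for $\F$ with atomless bids. Take $\eps_0\le\min\{\alpha,\delta/(2m)\}$ so small that its outcome is within $\alpha$ of the equilibrium outcome. For the analysis, attach to each sampled value a bid drawn according to $\sigma$. With probability at least $1-\delta/2$, all these value--bid pairs are $\eps_0$-good in $\sigma$. Let $\hat\sigma$ be the profile for $\hat\F$ in which each bidder draws one of her $m$ pairs uniformly. Almost surely it has no ties.

Choose a grid of $K=O(1/\alpha)$ points, including $0$ and $1$, such that under $\sigma$ the highest and the second highest bid each fall in any one cell with probability at most $\alpha$. Then $G$ and all $x_i$ increase by at most $2\alpha$ on each cell. Let $\mathcal H$ consist of the following functions of the values and bids:
\begin{itemize}
\item for each grid point $c$, the indicator that no bid exceeds $c$, and for each $i$ the indicator that only $b_i$ exceeds $c$;
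\item each bidder's realized utility, and the winner's value.
\end{itemize}
They take values in $[-1,1]$, and $\sum_{h\in\mathcal H}h^2\le K+2$ pointwise.

Let $Z$ be the largest error of a sample mean over $\mathcal H$. Summing variances gives $\E Z\le\sqrt{(K+2)/m}$. Bounded differences give $\E e^{\lambda Z}\le\exp(\lambda\E Z+\lambda^2/(2m))$ for $\lambda>0$.

We pass to the product distribution by the permutation argument of \citet{FL20}; see also \citet{DHP16}. Permute each bidder's $m$ pairs independently at random. The result is again a sample from $\sigma$, and the average over permutations of a sample mean is the expectation under $\hat\sigma$. By Jensen's inequality, $\max_h|\E_{\hat\sigma}h-\E_\sigma h|$ obeys the same exponential moment bound as $Z$. So it is at most $\alpha$ with probability at least $1-\delta/2$.

On this event, $G$ changes by at most $3\alpha$ everywhere and each $x_i$ by at most $4\alpha$. Each regret therefore grows by at most $8\alpha$. Welfare and expected utilities change by at most $\alpha$. Hence $\hat\sigma$ is the required profile. \qed

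\subsection{Lower Bound on Sample Complexity}

\begin{thm}\label{thm:lower}
For every $n\ge2$, an algorithm that estimates $\Rev(\F)$ within $\eps$ with probability at least $2/3$, for all $\F$, needs $(1/\eps)^{\Omega(1/\eps)}$ samples. Moreover, there is a fixed prior that has $\eps$-equilibria whose revenue is below $\Rev(\F)$ by $\Omega\big(\log\log\frac1\eps\big/\log\frac1\eps\big)$.
\end{thm}

\begin{proof}
Break ties by value. Bidders other than $1$ and $2$ have value $0$ and bid $0$. Bidder 2 has $F_2(v)=\frac1{2(1-v)}$ on $[0,\frac14]$, and her remaining mass $\frac13$ is at $\frac12$. In the prior $\F^\gamma$, bidder 1 has value $0$ with probability $\gamma$ and value $1$ otherwise.

For $\gamma=0$, let bidder 2 bid her value and bidder 1 bid $\frac12$. This is an exact equilibrium because $(1-c)F_2(c)\le\frac12$ for all $c$. Hence $\Rev(\F^0)=\frac12$.

Now fix $t\in(0,\frac1{12}]$, and let $k=1+2t$ and $z=\frac14-\frac32t$. On $[0,\frac12-t]$ define
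\[
G_2(b)=\frac k{2(1-b)},\qquad
G_1(b)=\begin{cases}\dfrac t{1/2-b},&b\ge z,\\[2ex] \dfrac t{1/2-z}\left(\dfrac{1-z}{1-b}\right)^{k/(2t)},&b\le z.\end{cases}
\]
Put $\gamma=G_1(0)\le(7/8)^{1/(2t)}$, and match the values of $\F^\gamma$ to these bids by quantile.

This is an exact equilibrium. With value $0$, bidder 1 bids $0$. With value $1$, she earns $k/2$ from every bid in $(0,\frac12-t]$ and no more elsewhere. The value of bidder 2 at a bid $b>0$ is
\[
\nu(b)=1-\frac{1-b}k\quad(b\le z),\qquad\nu(b)=\frac12\quad(b>z).
\]
The function $\nu$ is non-decreasing, $\nu(b)>b$, and $(\ln G_1)'(b)=1/(\nu(b)-b)$. So the derivative of $(v-b)G_1(b)$ in $b$ has the sign of $v-\nu(b)$, and every positive bid of bidder 2 is optimal. Her values $v\le\nu(0)$ bid $0$ and earn $vG_1(0)$, which is optimal for the same reason.

Since $G_2\ge\frac23$ above $z$,
\[
\Rev(\F^\gamma)=\frac12-t-\int_0^{1/2-t}G_1(b)G_2(b)\dd b\le\frac12-t-\frac{2t}3\ln\frac1{4t}.
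\]
The example in the introduction is $t=1/200$.

Take $t=10\eps/\ln(1/\eps)$. The two revenues then differ by more than $2\eps$. The distributions of $m$ samples from $\F^0$ and from $\F^\gamma$ are at total variation distance at most $m\gamma$. Hence $m\ge1/(3\gamma)=(1/\eps)^{\Omega(1/\eps)}$.

For the second claim, choose $t=\Theta(1/\log(1/\eps))$ with $\gamma\le\eps$. By Proposition~\ref{prop:basic}, the bids above form an $\eps$-equilibrium for $\F^0$.
\end{proof}

The second claim also holds for the usual interim notion. Conditioning bidder 1 on value $1$ gives a profile for $\F^0$ in which winning bids never tie and every type has regret at most $2\gamma$.

\section{Auctions with Smooth Priors}\label{sec:smooth}

The prior in Theorem~\ref{thm:lower} makes the strong bidder indifferent over a whole interval of bids. We now show that exponential sample complexity needs no such coincidence.

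Call a prior \emph{smooth} if each $F_i$ is supported on an interval $[\ell_i,h_i]$ on which it has a positive Lipschitz density, and $\max_i\ell_i\le\min_ih_i$. Order the bidders so that $\ell:=\ell_1\ge\ell_2\ge\cdots$. Let $\F^\gamma$ be $\F$ with the value of bidder 1 replaced by $0$ with probability $\gamma$. In this section, constants may depend on $\F$, including on $n$.

To measure the difficulty of a single prior, we ask for a confidence interval that is valid for all priors and short for this one.

\begin{defn}
A \emph{certifying algorithm} outputs an interval that, for every prior $\F'$, contains $\Rev(\F')$ with probability at least $0.9$ when the samples come from $\F'$. Let $m_{\F}(\eps)$ be the least number of samples with which some certifying algorithm, run on $\F$, outputs an interval of width at most $\eps$ with probability at least $0.9$.
\end{defn}

Let $D_{\F}(\eps)$ be the supremum of the distances between $\eps$-equilibria for $\F$.

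\begin{thm}\label{thm:dichotomy}
Let $\F$ be smooth.
\begin{enumerate}
\item If $\ell_1=\ell_2$, then $D_{\F}(\eps)\le\eps^{\Omega(1)}$ and $m_{\F}(\eps)\le\mathrm{poly}(1/\eps)$.
\item If $\ell_1>\ell_2$, then for small $\gamma$ and $L=\ln(1/\gamma)$,
\[
|\Rev(\F)-\Rev(\F^\gamma)|=\Omega\Big(\frac1{L^2\log L}\Big),\qquad\text{and}\qquad m_{\F}(\eps)\ge\exp\big(\tilde\Omega(1/\sqrt\eps)\big).
\]
\item If $\ell_1>\ell_2$ and $F_{-1}$ is log-concave, then $D_{\F}(\gamma)=O(L^{-2}\log L)$ and $m_{\F}(\eps)=\exp\big(\tilde\Theta(1/\sqrt\eps)\big)$.
\end{enumerate}
\end{thm}

For example, part 3 applies to two bidders with values uniform on $[0.1,1]$ and $[0,0.9]$.

\subsection{The Rent of the Lowest Strong Type}

Assume $\ell_1>\ell_2$. Against truthful opponents, the lowest value of bidder 1 earns $\phi(c)=(\ell-c)F_{-1}(c)$ by bidding $c$. Let $\phi^*>0$ be the maximum of $\phi$, attained at some $\beta\in(\ell_2,\ell)$.

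Near $\beta$, every opponent has a positive Lipschitz density, so $\phi^*-\phi(c)=O((c-\beta)^2)$ there. If $F_{-1}$ is log-concave, then $\ln\phi$ is strongly concave, and also $\phi^*-\phi(c)=\Omega((c-\beta)^2)$ on $[0,\ell]$.

The \emph{rent} of a profile is $R=u_1(\ell)-\phi^*$. It measures what this value gains from the opponents' shading. Regularization changes it by $O(\eps)$. The key fact is that a tiny absence probability creates a large rent.

\begin{lemma}\label{lem:rent-lower}
For small $\gamma$, and for $\eps$ small enough in terms of $\gamma$, every $\eps$-equilibrium for $\F^\gamma$ has rent $\Omega(1/L^2)$.
\end{lemma}

\begin{proof}
Pass to a regularization. Here $o(1)$ refers to $\eps\to0$ with $\gamma$ fixed. Let $r=\kappa/L^2$ for a small constant $\kappa>0$, and suppose $R\le r$.

On $I=[\beta-\sqrt r,\beta+\sqrt r]$ we have $(\ell-c)x_1(c)\le\phi^*+r$ and $\phi(c)\ge\phi^*-O(r)$. Thus $x_1\le(1+O(r))F_{-1}$ on $I$. Since $G_j\ge F_j-o(1)$ for all $j\ge2$, it follows that $G_2\le F_2+O(r)$ on $I$. The density of $F_2$ is positive, so there is a constant $K$, independent of $\kappa$, with
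\[
G_2(c)<F_2^\circ(c+Kr)\qquad(c\in I).
\]

Let $[c,c+2Kr]\subseteq I$ and $q=F_2^\circ(c+2Kr)$. Then $b=B_2(q)$ and $v=V_2(q)$ satisfy $c+Kr<b\le v\le c+2Kr$. In particular $v-c\ge2(v-b)$ and $v-c\ge Kr$. As $b$ is $\eta$-optimal for $v$,
\[
x_2(c)\le\tfrac12x_2(b)+o(1)\le\tfrac12x_2(c+2Kr)+o(1).
\]
Iterating across $I$ gives $x_2(\beta-\sqrt r)\le2^{-\lfloor1/(K\sqrt r)\rfloor}+o(1)$. For small $\kappa$, this is at most $2\gamma^2+o(1)$. But nobody overbids, so $x_2(\beta-\sqrt r)\ge\Omega(\gamma)-o(1)$, a contradiction.
\end{proof}

The next two lemmas, proved in Appendix~\ref{app:smooth}, bound the rent from above and relate it to the gap.

\begin{lemma}\label{lem:rent-upper}
Every $\eps$-equilibrium for $\F$ has $|R|=O(1/\log(1/\eps))$. If $F_{-1}$ is log-concave, then $|R|=O(1/\log^2(1/\eps))$.
\end{lemma}

\begin{lemma}\label{lem:rent-gap}
If the regularizations of two $\eps$-equilibria for $\F$ have gap $g$, and $a=g+4\theta$, then
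\[
g=O\big(|R-\tilde R|+\sqrt\theta\big)\qquad\text{and}\qquad|R-\tilde R|=O(a\log(1/a)).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\paragraph{Bounds on $D_{\F}$.}
Let $\ell_1=\ell_2$, and regularize two $\eps$-equilibria. By Lemma~\ref{lem:transfer} it suffices to bound their gap, so assume the hypothesis of Corollary~\ref{cor:gap}(a). Put $c=\ell-t/2$ and
\[
P=\prod_iF_i^\circ(\ell+t/2)\ge\Omega(t^n)-3\eps.
\]
If $c\le c_0$, then $P\le\tG(c_0+t)\le\theta$. If $c>c_0$, apply Lemma~\ref{lem:local}(ii) to bidders $j=1,2$ with value $\ell$. It gives $\frac t2x_j(c)\le2x_j(c_0)$, and hence
\[
P\le\tG(c+t)\le G(c)\le G(c_0)\cdot\frac{x_1(c)}{x_1(c_0)}\cdot\frac{x_2(c)}{x_2(c_0)}\le\frac{16\theta}{t^2}.
\]
In both cases $t=O(\theta^{1/(n+2)})$, so $D_{\F}(\eps)\le\eps^{\Omega(1)}$.

In part 3, Lemmas~\ref{lem:rent-upper} and~\ref{lem:rent-gap} bound the gap for two $\gamma$-equilibria by $O(1/L^2)$. Lemma~\ref{lem:transfer} then gives the bound on $D_{\F}(\gamma)$.

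\paragraph{The change in revenue.}
Let $\ell_1>\ell_2$ and fix a small $\gamma$. Take $\eps$-equilibria $\sigma$ for $\F$ and $\tilde\sigma$ for $\F^\gamma$. For small enough $\eps\le\gamma$, their revenues are within $\gamma$ of $\Rev(\F)$ and $\Rev(\F^\gamma)$. By Lemmas~\ref{lem:rent-upper} and~\ref{lem:rent-lower}, we may also assume $R\le\gamma$ and $\tilde R=\Omega(1/L^2)$.

By Proposition~\ref{prop:basic}, both sets of bids form $2\gamma$-equilibria for $\F$. Regularize them as such, so that $\theta=O(\gamma^{1/100})$. Lemma~\ref{lem:rent-gap} gives $g=\Omega(1/(L^2\log L))$. By Corollary~\ref{cor:gap}(d), the revenues differ by at least this order.

\paragraph{Bounds on $m_{\F}$.}
Suppose a certifying algorithm uses $m\le1/(2\gamma)$ samples. On samples from $\F$, its interval contains $\Rev(\F)$ with probability at least $0.9$, and contains $\Rev(\F^\gamma)$ with probability at least $0.4$. If it also has width at most $\eps$ with probability $0.9$, then $|\Rev(\F)-\Rev(\F^\gamma)|\le\eps$. When $\ell_1>\ell_2$, this fails for some $L=\Theta((\eps\log\frac1\eps)^{-1/2})$. This proves the lower bound.

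For the upper bounds, draw $O(n^2/\alpha^4)$ samples. Output the smallest interval containing $\Rev(\F')$ for all $\F'$ with $\sum_i\|F_i'-\hat F_i\|_1\le\alpha^2/2$. An empirical CDF has expected $L^1$ error at most $1/\sqrt m$, so the true prior is among these with probability at least $0.9$. Hence the algorithm is certifying.

If the true prior is $\F$, then on the same event all these $\F'$ satisfy $\sum_i\|F'_i-F_i\|_1\le\alpha^2$. By Markov's inequality, the quantile coupling meets the condition of Proposition~\ref{prop:basic}. So the width is at most $2D_{\F}(2\alpha)+4\alpha$. Take $\alpha=\eps^{O(1)}$ in part 1, and $\ln(1/\alpha)=O((\frac1\eps\log\frac1\eps)^{1/2})$ in part 3. \qed

\section{Conclusion}

Approximate equilibria of a first price auction can be learned from polynomially many samples, but predicting the exact equilibrium takes $(1/\eps)^{\Theta(1/\eps)}$. For smooth priors, certifying the revenue is exponentially hard exactly when one bidder's lowest value exceeds all the others' lowest values. In that case, an accurate prediction depends on assumptions about events too rare to appear in a sample of polynomial size.

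We have not optimized the absolute constants, or the exponent in part 1 of Theorem~\ref{thm:dichotomy}, which in our proof grows with $n$. The proofs use risk neutrality and the first price payment rule. The corresponding rates for risk-averse bidders and for the all pay auction are not addressed here.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.32572(2026)]{SqRoot26}
Square-root revenue loss of approximate correlated equilibria in first-price auctions. Preprint, arXiv:2612.32572, 2026.

\bibitem[Brunet and Derrida(1997)]{BD97}
\'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Physical Review E}, 56, 1997.

\bibitem[Cherapanamjeri et~al.(2022)]{CDIZ22}
Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. Estimation of standard auction models. arXiv:2205.02060, 2022.

\bibitem[Cole and Roughgarden(2014)]{CR14}
R. Cole and T. Roughgarden. The sample complexity of revenue maximization. In \emph{STOC}, 2014.

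\bibitem[Devanur et~al.(2016)]{DHP16}
N. R. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. In \emph{STOC}, 2016.

\bibitem[Fu and Lin(2020)]{FL20}
H. Fu and T. Lin. Learning utilities and equilibria in non-truthful auctions. In \emph{NeurIPS}, 2020. arXiv:2007.01722.

\bibitem[Fu and Lin(2025)]{FL25}
H. Fu and T. Lin. Learning to coordinate bidders in non-truthful auctions. arXiv:2507.02801, 2025.

\bibitem[Jin and Lu(2022)]{JL22}
Y. Jin and P. Lu. First price auction is $1-1/e^2$ efficient. In \emph{FOCS}, 2022.

\bibitem[Kaplan and Zamir(2015)]{KZ15}
T. R. Kaplan and S. Zamir. Multiple equilibria in asymmetric first-price auctions. \emph{Economic Theory Bulletin}, 3, 2015.

\bibitem[Lebrun(2002)]{Lebrun02}
B. Lebrun. Continuity of the first price auction Nash equilibrium correspondence. \emph{Economic Theory}, 20, 2002.

\bibitem[Lebrun(2006)]{Lebrun06}
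B. Lebrun. Uniqueness of the equilibrium in first-price auctions. \emph{Games and Economic Behavior}, 55:131--151, 2006.

\bibitem[Maskin and Riley(2000)]{MR00}
E. Maskin and J. Riley. Equilibrium in sealed high bid auctions. \emph{Review of Economic Studies}, 67:439--454, 2000.

\bibitem[Maskin and Riley(2003)]{MR03}
E. Maskin and J. Riley. Uniqueness of equilibrium in sealed high-bid auctions. \emph{Games and Economic Behavior}, 45:395--409, 2003.

\bibitem[Shen et~al.(2020)]{SWZ20}
W. Shen, Z. Wang, and S. Zuo. Bayesian Nash equilibrium in first-price auction with discrete value distributions. In \emph{AAMAS}, 2020. arXiv:1906.09403.

\bibitem[Trivedi et~al.(2026)]{TEA26}
S. Trivedi, J. Eisenstein, A. Agarwal, I. Gemp, M. Kaisers, and A. Fisch. Price of anarchy of first-price auctions in agentic markets. arXiv:2610.20587, 2026.

\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

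Write $A_i=\Pr[i\text{ wins}\mid b_i,\tau_i,U_i]$.

\begin{claim}\label{cl:ties}
Consider an $\eps$-equilibrium with $\eps>0$.
\begin{enumerate}
\item Whenever bidder $i$ is $\eps$-good, $(v_i-b_i)A_i\ge u_i(v_i)-2\eps$.
\item The bids can be moved by at most $\eps$ each so that they become atomless and, with probability at least $1-1.5\eps$, all bidders have regret at most $3\eps$ and $b_i\le v_i+2\eps$.
\end{enumerate}
\end{claim}

\begin{proof}
Part 1 is immediate if $v_i<b_i\le v_i+\eps$, so let $b_i\le v_i$. As a function of $U_i$, $A_i$ is a product of non-negative non-decreasing affine functions, and hence is convex. It is also at most $x_i(b_i)$. So $u_i(v_i)-(v_i-b_i)A_i$ is a non-negative concave function of $U_i$ with mean at most $\eps$. Such a function is at most $2\eps$ everywhere.

For part 2, use the atomless bids $(1-2\zeta)b_i+\zeta\tau_i+\zeta^2U_i$. They move by at most $2\zeta$, so $u_i$ changes by at most $2\zeta$. As $\zeta\to0$, their order converges to the lexicographic order of the triples. By dominated convergence, bidder $i$'s conditional probability of winning tends to $A_i$. Part 1 then gives the claim for small $\zeta$.
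\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For part 1, keep the bids and priorities and replace $v_i$ by $v_i'$. Regret is $1$-Lipschitz in the value, and $\sum_i|w_i-w_i'|\le\E\max_i|v_i-v_i'|\le2\alpha$.

For part 2, round values down to multiples of $\alpha$. Take a Nash equilibrium of the finite game in which bids are multiples of $\alpha$ not exceeding the value, and ties are broken uniformly. For any $c<v$, the next grid point above $c$ is an allowed bid and wins with probability at least $x_i(c)$. So all regrets are at most $\alpha$. Now apply part 1 and Claim~\ref{cl:ties} with $\alpha$ small.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:regular}}

Apply Claim~\ref{cl:ties} to both profiles, and couple them bidder by bidder so that they have the same values. Condition on the event that every bidder meets the bounds of the claim in both profiles. This is a product event of probability at least $1-3\eps$. So the bidders stay independent, the bids stay atomless, and the two profiles still share a prior.

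Every probability changes by at most $3\eps$, so regrets are now at most $9\eps$. Add $2\eps$ to all values. Then nobody overbids, regrets are at most $11\eps$, and the relations stated in the lemma hold. In particular $B_i(q)\le V_i(q)$.

It remains to show that $b=B_i(q)$ is $22\eps$-optimal for $v=V_i(q)$. The function $\Reg(v,b)=u_i(v)-(v-b)x_i(b)$ is continuous, non-negative and convex in $v$. It is at most $11\eps$ on the compact support $S$ of $(v_i,b_i)$. Choose $v'$ with $(v',b)\in S$.

If $v'\ge v$, there is $(v'',b'')\in S$ with $v''\le v$ and $b''\ge b$, because $\Pr[v_i\le v]\ge q>\Pr[b_i\le b-s]$ for all $s>0$. If $v'<v$, there is likewise $(v'',b'')\in S$ with $v''\ge v$ and $b''\le b$. In both cases $(v'-v'')(x_i(b'')-x_i(b))\ge0$, which gives
\[
\Reg(v'',b)+\Reg(v',b'')\le\Reg(v'',b'')+\Reg(v',b)\le22\eps.
\]
As $v$ lies between $v'$ and $v''$, convexity gives $\Reg(v,b)\le22\eps$. \qed

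\subsection{Proof of Lemma~\ref{lem:local}}

Every $b$ in the support of $G_i$ is $\eta$-optimal for some value $v\in[b,2]$, with $v\ge V_i(G_i(b))$ if $G_i(b)>0$. Indeed, $b$ is either $B_i(G_i(b))$ or the limit of $B_i(q)$ as $q\downarrow G_i(b)$. We use this throughout.

\begin{claim}\label{cl:nodip}
Let $v\le2$, $f(z)=(v-z)G(z)$ and $d=\eta^{1/9}$. If $c^-\le c\le c^+$, then $f(c)\ge\min\{f(c^-),f(c^+)\}-d$.
\end{claim}

\begin{proof}
Suppose not. If $f(c)<0$, then $v<c$ and $f(c^+)\le f(c)$, which is impossible. So $f(c^\pm)>d$. It follows that $c^-\ge0$, that $G>d/2$ and $v-z>d$ on $[c^-,c^+]$, and that $f(c)>0$. Also $G(c^+)>G(c)$, so $c<\bmax$.

\emph{Choosing a level.} Let $N=\lceil d^{-3}\rceil$, $s=2/N$ and $h=d/(2N)$. For $k=0,\dots,N$, consider the last point of $[c^-,c]$ at which $f$ equals $f(c)+d-kh$. These points increase with $k$, so two consecutive ones are within $s$. We obtain a level $y\in[f(c)+d/2,\,2]$ and a point $c_1$ with
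\[
f(c_1)=y,\qquad f\le y\text{ on }[c_1,c],\qquad f\le y-h\text{ on }[c_1+s,c].
\]
Since $G$ is non-decreasing, $c-c_1\ge y-f(c)\ge d/2>3s$. Choose $c_2\in(c,c^+)$ with $f(c_2)=y$.

\emph{Interpolating.} For $z=\lambda c_1+(1-\lambda)c_2$ in $[c_1,c_2]$, put
\[
\pi(z)=\frac{\lambda(v-c_1)}{v-z}\in[0,1],\qquad M_j(z)=\pi(z)G_j(c_1)+(1-\pi(z))G_j(c_2).
\]
Here $\pi$ is decreasing, so $M_j$ is non-decreasing. A product of non-negative non-increasing affine functions of $\pi$ is convex. Hence $\prod_jM_j(c)\le\pi(c)G(c_1)+(1-\pi(c))G(c_2)=y/(v-c)$. With $\rho_j=G_j(c)/M_j(c)$, this says
\begin{equation}\label{eq:rho-lower}
\prod_j\rho_j\ge f(c)/y.
\end{equation}

We now bound the factors from above. Let $z_j$ be the last point of the support of $G_j$ that is at most $c$. The bidders with $z_j\le c_1+s$ together contribute at most $G(c_1+s)/G(c_1)\le1+s/d$.

Consider a bidder with $z_j>c_1+s$. Let $z_j$ be $\eta$-optimal for $v_j\ge z_j$, and let $W=(v_j-z_j)x_j(z_j)+\eta$. Then $W\ge(v_j-c_k)x_j(c_k)$ for $k=1,2$. In particular $W\ge sd/2$, so $\eta/W\le h/2$. With $\lambda$ corresponding to $z_j$,
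\[
\frac{(v-z_j)M_j(z_j)}y=\frac\lambda{x_j(c_1)}+\frac{1-\lambda}{x_j(c_2)}\ge\frac{v_j-z_j}W=\Big(1-\frac\eta W\Big)\frac{(v-z_j)G_j(z_j)}{f(z_j)}.
\]
As $G_j(c)=G_j(z_j)$ and $M_j(c)\ge M_j(z_j)$, we get
\begin{equation}\label{eq:rho-upper}
\rho_j\le\frac{f(z_j)}{y(1-h/2)}\le1.
\end{equation}

\emph{Two bidders bid near $c$.} Suppose at most one bidder has mass in $(c-2s,c)$. Let $b$ be the first point at or above $c-s$ in the support of some bidder $j$; it exists because $c<\bmax$. If $b<c$, then $x_j(b)=x_j(c-2s)$. If $b\ge c$, then $x_j(b)=x_j(c-s)$. Either way, lowering the bid gains at least $sd/2>\eta$, which is impossible.

So two bidders have $z_j>c-2s$, and for them $f(z_j)\le(1+2s/d)f(c)$. Since $s/d=O(d^2)$, \eqref{eq:rho-lower} and \eqref{eq:rho-upper} give
\[
f(c)/y\le(1+O(d^2))\,(f(c)/y)^2.
\]
This contradicts $y/f(c)\ge1+d/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
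(i) If $b$ is in the support of $G_j$ and is $\eta$-optimal for $v\ge b$, then
\[
x_j(b-\theta)\le\frac{v-b+\eta}{v-b+\theta}\le1-\frac\theta6.
\]
This settles every bidder with a support point at or above $\bmax-\theta$. Any other bidder $i$ has $x_i(\bmax-\theta)=G(\bmax-\theta)\le x_j(\bmax-\theta)$, where $j$ is a bidder whose support contains $\bmax$.

(ii) Let $q=G_i(c)\ge\theta$ and $\psi(z)=(v-z)x_i(z)$. If $b$ is $\eta$-optimal for a value at least $v$, then $\psi(z)\le\psi(b)+\eta$ for all $z\ge b$. Let $c^-=B_i(q)$, and let $c^+$ be the last point of $[c,c']$ with $G_i=q$. Either $c^+=c'$ or $c^+$ is in the support of $G_i$. Hence $\psi(c^\pm)\ge\psi(c')-\eta$. On $[c^-,c^+]$ we have $\psi=f/q$. So Claim~\ref{cl:nodip} gives
\[
\psi(c)\ge\psi(c')-\eta-\eta^{1/9}/\theta\ge\psi(c')-\theta^8.
\]

(iii) Apply (ii) with $v=c+t$ and $c'=c+t/2$. For each of the two bidders, $x_j(c')\le2x_j(c)+2\theta^7\le3x_j(c)$. The ratio $G(c')/G(c)$ is at most the product of these two ratios $x_j(c')/x_j(c)$.
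\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\Delta=3a$, which is small by Corollary~\ref{cor:gap}(c). For the original profiles and all $c$ with $\tG(c)>0$,
\begin{equation}\label{eq:pointwise}
G\big(c+\Delta/\tG(c)\big)\ge\tG(c)-6\eps,\qquad x_i\big(c+\Delta/\tG(c)\big)\ge\tx_i(c)-6\eps.
\end{equation}
If $\tG(c)<\Delta$, this is trivial because the argument exceeds $1$. Otherwise $\tG^\circ(c+\eps)\ge\tG(c)/2$, and \eqref{eq:pointwise} follows from Corollary~\ref{cor:gap}(b) at $c+\eps$ and Lemma~\ref{lem:regular}.

\emph{Prices.} By \eqref{eq:pointwise}, $B(p-6\eps)\le\tB(p)+\min\{1,\Delta/p\}$, where $B=0$ at non-positive arguments. Hence
\[
\int_0^1(B(p)-\tB(p))_+\dd p\le\int_0^1\min\{1,\Delta/p\}\dd p+6\eps=O(\Delta\log(1/\Delta)).
\]
The same holds with the profiles exchanged, and $\|G-\tG\|_1=\|B-\tB\|_1$.

\emph{Utilities.} Couple the profiles so that they have the same values. Let $\pi_i=(v_i-b_i)A_i$ and $\tilde\pi_i=(v_i-\tilde b_i)\tilde A_i$; their means are $w_i$ and $\tilde w_i$. Let $p_i$ be the probability that, in an independent run of $\tilde\sigma$, all $n$ triples are lexicographically at most $(\tilde b_i,\tilde\tau_i,U_i)$. Then $p_i\le\tilde A_i\le\tx_i(\tilde b_i)$ and $p_i\le\tG(\tilde b_i)$. The winning triple has no atoms, so the winner's $p_i$ is uniform on $[0,1]$.

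Suppose bidder $i$ is $\eps$-good in $\sigma$. Then $\pi_i\ge-\eps A_i$. By Claim~\ref{cl:ties} and \eqref{eq:pointwise}, if $p_i>0$,
\[
\pi_i\ge u_i(v_i)-2\eps\ge\tilde\pi_i-\tilde A_i\Delta/p_i-8\eps\ge\tilde\pi_i-2\tilde A_i\Delta/p_i.
\]
Therefore $(\tilde\pi_i-\pi_i)_+\le\tilde A_i\min\{1,2\Delta/p_i\}+\eps A_i$. By independence, the probabilities that the bidders are not $\eps$-good sum to at most $2\eps$. Taking expectations and summing,
\[
\sum_i(\tilde w_i-w_i)_+\le\int_0^1\min\{1,2\Delta/p\}\dd p+5\eps=O(\Delta\log(1/\Delta)).
\]
Exchanging the profiles completes the proof. \qed

\section{Missing Proofs from Section~\ref{sec:smooth}}\label{app:smooth}

We work with regularizations, and write $X(q)=x_1(B_1(q))$. The density of $F_1$ is bounded below, so Lemma~\ref{lem:regular} gives
\[
\ell\le V_1(q)\le\ell+O(q+\eps),\qquad V_1(q')-V_1(q)=O(q'-q+\eps)\quad(q\le q').
\]
Nobody overbids, so $R\ge-O(\eps)$. Since $B_1(q)$ is $\eta$-optimal for $V_1(q)\ge\ell$, for every $q$ we have
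\begin{equation}\label{eq:strong}
X(q)\ge\phi^*/3,\qquad V_1(q)-B_1(q)\ge\phi^*/3,\qquad(\ell-B_1(q))X(q)\ge u_1(\ell)-O(q+\eps).
\end{equation}
In particular $G(B_1(q))=qX(q)=\Omega(q)$.

\subsection{Proof of Lemma~\ref{lem:rent-upper}}

We may assume $R\ge\sqrt\theta$. Let $\kappa>0$ be a small constant and $c_1=B_1(\kappa R)$. By \eqref{eq:strong}, $G(c_1)=\Omega(\sqrt\theta)$ and $(\ell-c_1)x_1(c_1)\ge\phi^*+3R/4$.

Let $c\in[c_0,c_1]$. Lemma~\ref{lem:local}(ii) gives $(\ell-c)x_1(c)\ge\phi^*+R/2$. Hence
\[
\ell-c\ge\phi^*\qquad\text{and}\qquad x_1(c)-F_{-1}(c)\ge R/2+\phi^*-\phi(c).
\]
Put $t(c)=\kappa(R+\phi^*-\phi(c))$, which lies in $[\theta,\phi^*]$. As $F_{-1}$ is Lipschitz, $x_1(c)>F_{-1}^\circ(c+t(c))$. So some $j\ne1$ has $V_j(G_j(c))\ge c+t(c)$, and so does bidder 1. By Lemma~\ref{lem:local}(iii), $G(c+t(c)/2)\le9G(c)$.

Going from $c_0$ past $c_1$ by steps $c\mapsto c+t(c)/2$ therefore takes $\Omega(\log(1/\theta))$ steps. It always takes $O(1/R)$ steps, which proves the first bound.

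In the log-concave case, $t(c)=\Omega(R+(c-\beta)^2)$. Then $O(1/\sqrt R)$ steps start within $\sqrt R$ of $\beta$. For each $k\ge0$, $O(1+2^{-k}/\sqrt R)$ steps start at distance between $2^k\sqrt R$ and $2^{k+1}\sqrt R$, and only $O(\log(2/R))$ values of $k$ occur. The total is $O(1/\sqrt R)$, which proves the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:rent-gap}}

For the first bound, assume the hypothesis of Corollary~\ref{cor:gap}(a). Let $q=\sqrt\theta$ and $b=\tB_1(q)$. Then $\tG(b)>\theta$, so $x_1(b-t)\ge\tilde X(q)$. By \eqref{eq:strong}, $b<\ell$ and
\[
u_1(\ell)\ge(\ell-b+t)\tilde X(q)\ge\tilde u_1(\ell)-O(\sqrt\theta)+t\phi^*/3.
\]
This gives $g=O(|R-\tilde R|+\sqrt\theta)$.

For the second bound, let $h=Ka$ for a large constant $K$. By Corollary~\ref{cor:gap}(c), $h$ is small. Fix $q\in[2h,1]$, and let $b=\tB_1(q)$ and $s=a/\tG(b)=O(a/q)$. Corollary~\ref{cor:gap}(b) gives $G(b+s)\ge\tG(b)=q\tilde X(q)$. Applying it again at $b+s$, with the profiles exchanged, gives
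\[
x_1(b+s)\le\tx_1(b+2s)\le(1+O(s))\tilde X(q).
\]
The last step holds because $b$ is $\eta$-optimal for a value at least $b+\phi^*/3$. Dividing, $G_1(b+s)\ge q/(1+O(s))\ge q-h$. Thus $B_1(q-h)\le b+s$, and
\begin{equation}\label{eq:alloc}
X(q-h)\le\tilde X(q)+O(h/q).
\end{equation}

Let $N=\lfloor1/h\rfloor$, $z_k=V_1(kh)$ and $e_k=\tilde u_1(z_k)-u_1(z_k)$. By $\eta$-optimality,
\begin{align*}
u_1(z_{k+1})-u_1(z_k)&\le(z_{k+1}-z_k)X((k+1)h)+\eta,\\
\tilde u_1(z_{k+1})-\tilde u_1(z_k)&\ge(z_{k+1}-z_k)\tilde X(kh)-\eta.
\end{align*}
Since $z_{k+1}-z_k=O(h)$, \eqref{eq:alloc} yields, for $2\le k<N$,
\[
e_k-e_{k+1}\le O(h)\Big(X((k+1)h)-X((k-1)h)+\frac1k\Big)+2\eta.
\]
Corollary~\ref{cor:gap}(b) at $\tB_1(Nh)$ gives $e_N\le O(h)$. The terms in $X$ telescope, so summing gives $e_2\le O(h\log(1/h))$. Finally $z_2-\ell=O(h)$, so $\tilde R-R\le O(a\log(1/a))$. The reverse inequality follows by symmetry. \qed

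\end{document}
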